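\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{Achieving Optimal Transparency Report Privacy\\ by Mixing Two Decision Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithmic transparency report (ATR) must balance (a) \emph{fidelity} to the decision process it describes against (b) the \emph{privacy} of the people who receive the decisions. For binary decisions, Chen, Golubchik, and Pal gave a closed form for the best privacy available under fidelity constraints. Their proof uses auxiliary linear programs, two matrix inversions, and a long case analysis. \emph{We give a self-contained proof of about one page.} The lower bound follows by rescaling and summing the constraints. The upper bound follows by averaging two explicit decision mappings, with weights that make their errors cancel. The argument also shows that the printed statement needs two corrections: its formula omits the adversary's prior confidence, and its claim of multiple solutions fails in degenerate instances. We prove the corrected theorem for all priors and all fidelity intervals, including the description of the optimal solutions.
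\end{abstract}

\section{Introduction}

Publishing the rules of an automated decision process helps the public to judge it, but it also lets an observer reason backwards from a decision to the private data behind it. For instance, if a report says that only high earners are granted a credit card, then holding the card discloses a high income. Chen, Golubchik, and Pal \cite{cgp} proposed to announce perturbed rules, chosen to minimize the observer's largest posterior confidence while staying close to the true rules. Their main result \cite[Theorem 1]{cgp} solves this problem in closed form for binary decisions and leads to a linear-time scheme. \emph{However, its proof occupies two long appendices and handles three regimes separately.}

\textbf{Goal} - We seek a direct proof of this theorem, covering both the optimal value and the optimal solutions, that uses only the constraints of the problem.

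\textbf{Research Contributions} - This paper offers the following.
\begin{itemize}
\item We derive the optimal value from two lemmas of a few lines each. One explicit mixture is optimal \emph{in every regime}, so the three-way case analysis disappears. No result from \cite{cgp} or elsewhere is assumed. (See Section \ref{sec:solution} and Appendices \ref{app:lower} and \ref{app:upper}.)
\item We read the optimal solutions stated in \cite{cgp} off the equality cases of the two lemmas. (See Section \ref{sec:solution} and Appendix \ref{app:thm}.)
\item We show that two assertions of the printed theorem are false as they stand, and we determine exactly when each holds. Our theorem therefore contains every true instance of the printed one and also solves the remaining instances. (See Sections \ref{sec:existing} and \ref{sec:examples}.)
\end{itemize}

\section{Problem Setup}

This section recalls the model of \cite{cgp}, written in terms of joint probabilities.

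\subsection{Decision Mapping}

A \emph{quasi-identifier (QID) group} $T=\{\mathbf{x}_1,\dots,\mathbf{x}_m\}$ consists of the records that share given values of the public attributes. We discard records of probability zero and put $p_k=P(\mathbf{x}_k\mid T)$, so that $p_k>0$ and $\sum_k p_k=1$. Decision outcomes are $a\in\{0,1\}$, and $\bar a=1-a$. Record $\mathbf{x}_k$ receives outcome $a$ with probability $D_a(\mathbf{x}_k)$, and the ATR announces $\tilde D_a(\mathbf{x}_k)$ in its place.

We encode the announcement by $z_{a,k}=p_k\tilde D_a(\mathbf{x}_k)$. Accordingly, a \emph{table} is a real $2\times m$ array $z$ with $z_{0,k}+z_{1,k}=p_k$ for all $k$. Either row determines the table, and the row sums $Z_a=\sum_k z_{a,k}$ satisfy $Z_0+Z_1=1$.

\subsection{Fidelity and Privacy Measures}

As in \cite[Appendix H]{cgp}, fidelity confines $\tilde D_1(\mathbf{x}_k)$ to a nonempty closed subinterval of $[0,1]$, and $\tilde D_0(\mathbf{x}_k)=1-\tilde D_1(\mathbf{x}_k)$ to the reflected interval. Bounds given separately for the two outcomes are put in this form by intersecting them. One example is \emph{$\delta$-fidelity}, which requires $|\tilde D_a-D_a|\le 1-\delta$; we allow arbitrary intervals. Multiplying the endpoints by $p_k$ gives numbers
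\begin{equation}\label{eq:bounds}
0\le \ell_{a,k}\le u_{a,k}=p_k-\ell_{\bar a,k}.
\end{equation}

\begin{defn}
(Fidelity) A table $z$ is \emph{faithful} if $\ell_{a,k}\le z_{a,k}\le u_{a,k}$ for all $a,k$.
\end{defn}

By \eqref{eq:bounds}, it suffices to check these bounds on one row.

\begin{defn}
($\beta$-Maximum Confidence) A table $z$ is \emph{$\beta$-private} if
\begin{equation}\label{eq:private}
z_{a,k}\le\beta Z_a\qquad\text{for all }a,k.
\end{equation}
\end{defn}

The ratio $z_{a,k}/Z_a$ is the adversary's confidence in $\mathbf{x}_k$ after seeing outcome $a$. We clear the denominator, as the proofs in \cite{cgp} do, so an outcome of probability zero imposes no constraint.

\section{Privacy-Fidelity Trade-off}

We now state the optimization problem and the solution printed in \cite{cgp}.

\subsection{Optimization Formulation}

The problem for one QID group is
\begin{equation}\label{eq:opt}
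\beta^*=\min\{\beta:\text{some faithful table is $\beta$-private}\}. \tag{OPT-Sub}
\end{equation}
A table is \emph{optimal} if it is faithful and $\beta^*$-private. Tables of different groups can be chosen independently, so the optimum for a whole report is the largest of the group optima.

\subsection{The Existing Closed Form and Its Drawbacks}\label{sec:existing}

For each outcome $a$, let $k_a$ be an index maximizing $\ell_{a,k}$, and define
\[
L_a=\ell_{a,k_a},\qquad c_{a,k}=\min\{u_{a,k},L_a\},\qquad C_a=\sum_k c_{a,k}.
\]
The \emph{clipped table} $w^a$ is the table whose row $a$ is $c_a=(c_{a,k})_k$. By \eqref{eq:bounds}, its other row has entries
\begin{equation}\label{eq:other}
p_k-c_{a,k}=\max\{\ell_{\bar a,k},\ p_k-L_a\}.
\end{equation}
The four thresholds of interest are
\[
\beta_0=\frac{L_0}{C_0},\qquad \beta_1=\frac{L_1}{C_1},\qquad \beta_p=L_0+L_1,\qquad \beta_{\min}=\max_k p_k .
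\]
Note that $C_a\ge c_{a,k_a}=L_a$. If $L_a=0$, then $C_a=0$ and we set $\beta_a=0$.

In this notation, \cite[Theorem 1]{cgp} makes four assertions.
\begin{itemize}
\item[(A1)] $\beta^*=\max\{\beta_0,\beta_1,\beta_p\}$.
\item[(A2)] If $\beta^*=\beta_a$ with $a\in\{0,1\}$, then $w^a$ solves the problem.
\item[(A3)] If $\beta^*=\beta_p$, the solutions are the tables satisfying, for all $a$ and $k$,
\begin{equation}\label{eq:balanced}
z_{a,k_a}=L_a,\qquad Z_a=\frac{L_a}{\beta_p},\qquad
\max\{\ell_{a,k},\ L_a+p_k-\beta_p\}\le z_{a,k}\le c_{a,k}.
\end{equation}
\item[(A4)] If $\beta^*=\beta_p$ and $m>3$, the solution is not unique.
\end{itemize}
To compare notation, the record called $\mathbf{x}^a$ in \cite{cgp} is $\mathbf{x}_{k_a}$, and the two bounds on $z_{a,k}$ in \eqref{eq:balanced} are $p_k\tilde D_a(\mathbf{x}_k)_{\min'}$ and $p_k\tilde D_a(\mathbf{x}_k)_{\max'}$. Normalizing $P$ within the group changes none of the thresholds.

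Assertions (A1) and (A4) have counterexamples, given in Section \ref{sec:examples}. The trouble with (A1) is an omitted condition. The inequality $\beta\ge\beta_{\min}$ is shown to be necessary in \cite[Lemma 5]{cgp} and is used throughout the proof of the theorem \cite[Remark 7]{cgp}, but it is missing from the final formula. Assertion (A4) is true generically, which is how the discussion in \cite[Section 7.4]{cgp} describes it.

\section{Linear-Time Optimal Privacy Solution}\label{sec:solution}

We first give matching lower and upper bounds, and then the theorem that they yield.

\subsection{Solution Properties}

\begin{lem}\label{lem:lower}
If some faithful table is $\beta$-private, then $\beta\ge\max\{\beta_0,\beta_1,\beta_p,\beta_{\min}\}$.
\end{lem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\emph{Lemma Insight} - Adding constraints across the two rows gives $\beta_p$ and $\beta_{\min}$. Shrinking row $a$ until it fits under $c_a$, and then adding along that row, gives $\beta_a$.

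\begin{lem}\label{lem:upper}
Let $\beta\ge\max\{\beta_0,\beta_1,\beta_p,\beta_{\min}\}$, and put $e_a=\beta C_a-L_a\ge0$. Choose weights $\lambda_0,\lambda_1\ge0$ with
\begin{equation}\label{eq:weights}
\lambda_0+\lambda_1=1,\qquad \lambda_0e_0=\lambda_1e_1 .
\end{equation}
Then $\lambda_0w^0+\lambda_1w^1$ is faithful and $\beta$-private.
\end{lem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

Such weights always exist: take $\lambda_a=e_{\bar a}/(e_0+e_1)$, or $\lambda_0=\lambda_1=1/2$ if $e_0=e_1=0$.

\emph{Lemma Insight} - The table $w^a$ satisfies \eqref{eq:private} on row $a$ with $e_a$ to spare, and it violates \eqref{eq:private} on the other row by \emph{at most the same amount} $e_a$. With the weights \eqref{eq:weights}, the slack of each table pays for the violation of the other, on both rows at once.

\subsection{Optimal Privacy and Solutions}

\begin{thm}\label{thm:main}
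The optimal value of \eqref{eq:opt} is
\[
\beta^*=\max\{\beta_0,\beta_1,\beta_p,\beta_{\min}\},
\]
and the mixture in Lemma \ref{lem:upper}, taken at $\beta=\beta^*$, is optimal. Moreover, with $e_a=\beta^*C_a-L_a$:
\begin{itemize}
\item[(i)] If $\beta^*=\beta_a$ with $a\in\{0,1\}$, then $w^a$ is optimal, and row $a$ of every optimal table is a multiple of $c_a$.
\item[(ii)] If $\beta^*=\beta_p$, then a table is optimal if and only if it satisfies \eqref{eq:balanced}.
\item[(iii)] If $\beta^*=\beta_p$ and $e_0e_1=0$, the optimal table is unique. If $\beta^*=\beta_p$ and $e_0e_1>0$, the optimal tables form a polytope of dimension $n-1$, where $n$ is the number of columns in which $w^0$ and $w^1$ differ.
\end{itemize}
\end{thm}
\begin{proof}
Lemmas \ref{lem:lower} and \ref{lem:upper} give the value and the optimality of the mixture. Appendix \ref{app:thm} proves (i)--(iii).
\end{proof}

\emph{Practical Implications of Theorem} - Assertions (A2) and (A3) always hold. Assertion (A1) holds exactly when $\max\{\beta_0,\beta_1,\beta_p\}\ge\beta_{\min}$. Otherwise it promises a privacy level that no report attains, and the mixture attains the true optimum $\beta_{\min}$.

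\emph{Linear Time Justification} - One pass over the records finds $L_0$, $L_1$, and $\beta_{\min}$. A second finds $c_0$ and $c_1$ with their sums, which determine $\beta^*$ and the weights. A third outputs
\[
\tilde D_1(\mathbf{x}_k)=\frac{\lambda_1c_{1,k}+\lambda_0(p_k-c_{0,k})}{p_k}.
\]
This takes $O(m)$ arithmetic operations. It replaces the three branches and the allocation routine of \cite[Algorithm 1]{cgp}.

\subsection{Theorem Insights on Multiple Solutions}

Part (iii) decides (A4) in every instance. In the absence of ties, it gives the threshold $m>3$ stated in \cite{cgp}.

\begin{cor}\label{cor:generic}
Suppose that $\beta_p>\max\{\beta_0,\beta_1,\beta_{\min}\}$, that every fidelity interval has positive length, and that the maximizers $k_0$ and $k_1$ are unique. Then the optimal tables form a polytope of dimension $m-3$.
\end{cor}
\begin{proof}
Since $L_a\le\beta_{\min}<L_0+L_1$ for both $a$, we have $L_0,L_1>0$. Hence $e_a=C_a(\beta_p-\beta_a)>0$. Also $k_0\ne k_1$, because otherwise \eqref{eq:bounds} would give $L_0+L_1\le p_{k_0}$. In column $k$, the two clipped tables differ by
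\[
c_{0,k}+c_{1,k}-p_k=\min\{u_{1,k}-\ell_{1,k},\ L_0-\ell_{0,k},\ L_1-\ell_{1,k},\ \beta_p-p_k\}.
\]
This vanishes exactly for $k\in\{k_0,k_1\}$, so Theorem \ref{thm:main}(iii) applies with $n=m-2$.
\end{proof}

\begin{rmk}
The multiple in part (i) is at least $1$, since $z_{a,k_a}\ge L_a=c_{a,k_a}$. It must equal $1$ if $0<u_{a,k}\le L_a$ for some $k$, and then $w^a$ is the only optimal table. Uniqueness can fail otherwise. For $p=D_1=(0.5,0.5)$ and $\delta=0.9$, every constant $\tilde D_1\in[0.4,0.6]$ attains $\beta^*=\beta_0=\beta_1=0.5$.
\end{rmk}

\section{Numerical Examples}\label{sec:examples}

We first reproduce a computation from \cite{cgp}, and then show that both corrections are needed. All three examples use $\delta$-fidelity with $\delta=0.9$.

\emph{The credit card example.} The female group in \cite[Section 8]{cgp} has $p=(0.6,0.25,0.15)$ and $D_1=(0,0,1)$. Here
\[
c_0=(0.54,\,0.25,\,0.015),\qquad c_1=(0.06,\,0.025,\,0.135),\qquad \beta^*=\beta_p=0.675 .
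\]
The slacks are $e_0=0.003375$ and $e_1=0.0135$, so $\lambda_0=0.8$ and $\lambda_1=0.2$. The mixture announces
\[
\tilde D_1=0.8\,(0.1,\,0,\,0.9)+0.2\,(0.1,\,0.1,\,0.9)=(0.1,\,0.02,\,0.9),
\]
which agrees with the solution found there.

\emph{A counterexample to (A1).} Let $p=(0.75,0.25)$ and $D_1=(0.5,0.5)$. Then $c_0=c_1=(0.3,0.15)$, so $\beta_0=\beta_1=2/3$ and $\beta_p=0.6$. Assertion (A1) gives $2/3$, although no table does better than $\beta_{\min}=3/4$. The prescribed table $w^0$ has row $1$ equal to $(0.45,0.1)$ and so allows confidence $9/11$, which is worse than announcing the true mapping. The mixture has equal weights, returns the true mapping, and attains $3/4$.

\emph{A counterexample to (A4).} Let $p=(0.25,0.25,0.25,0.25)$ and $D_1=(1,1,0,0)$. Then $L_a=0.225$ and $C_a=0.5$ for both outcomes, so $\beta^*=\beta_p=0.45$ and $e_0=e_1=0$. By Theorem \ref{thm:main}(iii), the optimal table is unique, although $m=4$.

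\section{Related Work}

The closest work is \cite{cgp}, and we know of no other proof of its theorem. The model, the four thresholds, the clipped tables, and the system \eqref{eq:balanced} are all due to Chen, Golubchik, and Pal. So are the ideas of flattening joint probabilities and of balancing the two outcomes, which they offer as intuition. Our one-line derivation of $\beta\ge\beta_{\min}$ is the one in their Appendix F. Their proof of the theorem \cite[Appendices H and I]{cgp} tests whether a parallelotope meets a box by optimizing each coordinate in turn. It inverts the constraint matrix and a submatrix of the edge matrix, and then treats three cases, each with its own converse. \emph{In contrast, we use the clipped tables even when neither is feasible}, because a suitable average of them always is. This cancellation and the rescaling in Lemma \ref{lem:lower} replace all of those steps.

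Bounding an adversary's confidence was proposed for data publishing by Wang, Fung, and Yu \cite{wfy}. The condition $\beta\ge\beta_{\min}$ is the analogue of the eligibility condition for $l$-diversity; see \cite{mkgv} and \cite[Section 3]{xyt}. That condition does not involve fidelity bounds. It is also standard that linear-fractional constraints become linear once $\beta$ is fixed \cite{bv}, and this is what makes averaging natural here.

Optimal mechanisms are known in closed form for other privacy problems. Khouzani and Malacaria \cite{km} limit the number of inputs that may share an output, and Grosse, Saeidian, and Oechtering \cite{gso} bound the pointwise maximal leakage. Their objectives and constraints differ from those of \eqref{eq:opt}, and we do not use their results.

\section{Summary}

We gave a short proof of the closed-form privacy-fidelity trade-off for binary decisions. Summing the constraints yields four lower bounds, and one weighted average of two clipped tables attains the largest of them. The equality cases recover the optimal solutions of \cite{cgp}. The proof also restores the missing prior-confidence term, gives the exact condition for multiple solutions when $\beta^*=\beta_p$, and reduces the linear-time scheme to one formula.

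\begin{thebibliography}{9}

\bibitem{bv}
S. Boyd and L. Vandenberghe. 2004. \emph{Convex Optimization}. Cambridge University Press.

\bibitem{cgp}
C.-L. Chen, L. Golubchik, and R. Pal. 2021. Achieving Transparency Report Privacy in Linear Time. arXiv:2104.00137. All numbering and all comments on the printed statement refer to the arXiv text.

\bibitem{gso}
L. Grosse, S. Saeidian, and T. Oechtering. 2023. Extremal Mechanisms for Pointwise Maximal Leakage. arXiv:2310.07381.

\bibitem{km}
M. H. R. Khouzani and P. Malacaria. 2018. Generalised Entropies and Metric-Invariant Optimal Countermeasures for Information Leakage under Symmetric Constraints. arXiv:1811.09652.

\bibitem{mkgv}
A. Machanavajjhala, D. Kifer, J. Gehrke, and M. Venkitasubramaniam. 2007. $\ell$-Diversity: Privacy Beyond $k$-Anonymity. \emph{ACM Transactions on Knowledge Discovery from Data} 1, 1.

\bibitem{wfy}
K. Wang, B. C. M. Fung, and P. S. Yu. 2007. Handicapping Attacker's Confidence: An Alternative to $k$-Anonymization. \emph{Knowledge and Information Systems} 11, 3.

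\bibitem{xyt}
X. Xiao, K. Yi, and Y. Tao. 2010. The Hardness and Approximation Algorithms for L-Diversity. In \emph{Proceedings of EDBT}. arXiv:0912.5426.

\end{thebibliography}

\newpage
\noindent\textbf{\Large APPENDIX}
\appendix

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

Let $z$ be faithful and $\beta$-private. Adding \eqref{eq:private} over the two outcomes gives $p_k\le\beta$ for every $k$, so $\beta\ge\beta_{\min}>0$. Next,
\begin{equation}\label{eq:peak}
L_a\le z_{a,k_a}\le\beta Z_a ,
\end{equation}
and adding over the two outcomes gives $\beta_p\le\beta$. It remains to show $\beta_a\le\beta$, which is trivial if $L_a=0$. Otherwise $0<L_a/(\beta Z_a)\le1$, so fidelity and \eqref{eq:private} give
\begin{equation}\label{eq:scale}
\frac{L_a}{\beta Z_a}\,z_{a,k}\le\min\{u_{a,k},L_a\}=c_{a,k}.
\end{equation}
Adding over $k$ gives $L_a/\beta\le C_a$, that is, $\beta_a\le\beta$. \qed

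\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}

Each $w^a$ is faithful, because $\ell_{a,k}\le c_{a,k}\le u_{a,k}$. Hence so is $z=\lambda_0w^0+\lambda_1w^1$.

Row $a$ of $w^a$ has sum $C_a$, and its other row has sum $1-C_a$. By \eqref{eq:other}, together with $\beta\ge L_0+L_1$ and $\beta\ge p_k$, the entries of these rows satisfy
\[
w^a_{a,k}\le L_a=\beta C_a-e_a,\qquad\quad
w^a_{\bar a,k}\le\beta-L_a=\beta(1-C_a)+e_a .
\]
Since $Z_a=\lambda_aC_a+\lambda_{\bar a}(1-C_{\bar a})$, averaging gives
\[
z_{a,k}=\lambda_aw^a_{a,k}+\lambda_{\bar a}w^{\bar a}_{a,k}
\le\beta Z_a-\lambda_ae_a+\lambda_{\bar a}e_{\bar a}=\beta Z_a
\]
for all $a$ and $k$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:thm}

The two lemmas give the value of $\beta^*$ and an optimal table. Write $\beta=\beta^*>0$.

\emph{(i)} If $\beta=\beta_a$, then $L_a>0$ and $e_a=0$. The weights $\lambda_a=1$, $\lambda_{\bar a}=0$ satisfy \eqref{eq:weights}, so $w^a$ is optimal. For any optimal table, the inequalities \eqref{eq:scale} add up to an equality. Each is therefore an equality, and row $a$ is a multiple of $c_a$.

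\emph{(ii)} Let $\beta=L_0+L_1$. For an optimal table, the two inequalities $L_a\le\beta Z_a$ in \eqref{eq:peak} add up to an equality. Together with fidelity and \eqref{eq:private}, this gives
\begin{equation}\label{eq:short}
\beta Z_a=L_a\quad\text{and}\quad z_{a,k}\le c_{a,k}\qquad\text{for all }a,k .
\end{equation}
Conversely, let a table satisfy \eqref{eq:short}. It is $\beta$-private because $c_{a,k}\le L_a$. By \eqref{eq:other},
\[
z_{a,k}=p_k-z_{\bar a,k}\ge p_k-c_{\bar a,k}=\max\{\ell_{a,k},\ L_a+p_k-\beta\}.
\]
So the table is faithful, hence optimal, and $L_a\le z_{a,k_a}\le c_{a,k_a}=L_a$. In particular, it satisfies \eqref{eq:balanced}. Since \eqref{eq:balanced} contains \eqref{eq:short}, both are equivalent to optimality.

\emph{(iii)} Put $h_k=c_{1,k}-z_{1,k}$ and $g_k=c_{0,k}+c_{1,k}-p_k=w^1_{1,k}-w^0_{1,k}$. The two equations in \eqref{eq:short} are equivalent to each other, so \eqref{eq:short} reads
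\[
0\le h_k\le g_k\quad\text{for all }k,\qquad\quad \sum_k h_k=e_1/\beta .
\]
This is a box cut by a hyperplane. The box is nonempty because an optimal table exists, and its dimension is $n$. Also $\sum_kg_k=C_0+C_1-1=(e_0+e_1)/\beta$. Thus $e_1=0$ forces $h=0$, and $e_0=0$ forces $h=g$. If $e_0e_1>0$, the hyperplane misses the corner $0$ and contains the point $\frac{e_1}{e_0+e_1}\,g$, which lies in the relative interior of the box. The section then has dimension $n-1$. \qed

\end{document}
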